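# The Price of Frozen Keys: Sharp Robustness Limits for Discrete Bottlenecks on Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete key-value bottleneck snaps features to keys that are frozen before the task is known. A shift that changes no key cannot change the loss. We determine how far this protection extends for two Gaussian classes in $\mathbb R^m$, with fixed separation and a random direction, under adversarial Euclidean shifts as $m\to\infty$. With $e^B$ joint keys and $B/m\to\infty$, the best frozen keys lose no clean accuracy, but they multiply the effective size of a shift by exactly $\max\{1,\sqrt{m\ln m/(2B)}\}$. The lower bound holds for every task-independent encoder and every decoder, and a pruned nearest-key codebook attains it. Matching a linear probe therefore takes $\frac12\log_2 m$ bits per dimension, to leading order. For $C$ nearest-key codebooks of $K$ keys on linear projections of bounded dimension, with $m\ll CK\le m^{3/2}$, the best tolerable shift has order $\sqrt{CK}/m^{3/4}$.

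## 1. Introduction

Träuble et al. (2023) place a bank of codebooks between a pre-trained encoder and a decoder. Each codebook selects the key nearest to a random projection of the features and returns a learnable value. The keys are initialized on unlabeled data, usually from another dataset, and then frozen.

Their analysis credits this design with reducing the effect of input shifts. Their generalization bound contains a term $\mathcal B_g(f)$, the increase in loss caused by a shift $g$, which vanishes when $g$ changes no key. They also argue that random projections can reduce this term, and they observe robustness to Gaussian noise.

With hundreds of codebooks, the requirement that no key changes is strong. One would like a guarantee that assumes only that the shift is small, perhaps with better keys or a better decoder. We find the best such guarantee in the standard Gaussian model of robust classification.

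The obstacle is that frozen cell boundaries must serve every possible task. An input can then reach the keys of the other class without travelling the full distance to that class.

**Contributions:** For two Gaussian classes of fixed separation in growing dimension, and keys chosen independently of the class direction, we find the exact limiting robust error as a function of the number of joint keys, provided the number of bits per dimension diverges. For nearest-key codebooks on linear projections, we show that a constant robust radius requires order $m^{3/2}$ key-value pairs, up to a doubly logarithmic factor that disappears when the key dimension is bounded. For the same codebooks, we show that if few keys change under random noise, a much smaller targeted shift defeats every decoder.

## 2. Freeze, Draw a Task, Decode, Shift

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^m$, and $\Phi$ for the standard normal distribution function.

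**Step 1: Freezing the Keys.** A *key map* is a Borel function $q:\mathbb R^m\to\mathcal K$ into a finite set of *joint keys*. Its fibers are called *cells*. This definition includes any encoder followed by any quantizer.

A *$(C,K,d)$-bottleneck* is the special case $q=(q_1,\dots,q_C)$ with
$$q_c(x)=\arg\min_{k\le K}|R_cx-\kappa_{c,k}|.$$
The matrices $R_c\in\mathbb R^{d\times m}$ and keys $\kappa_{c,k}\in\mathbb R^d$ are arbitrary, and ties go to the smallest index. Its cells are convex. Random projections and keys that are independent of the task are covered by conditioning on them.

**Step 2: Drawing the Task.** Fix $a>0$. After $q$ is chosen, draw $\mu\sim\mathcal N(0,a^2I/m)$, so that $|\mu|\to a$ in probability. An example is
$$x=y\mu+\xi,$$
where $y$ is uniform on $\{\pm1\}$, $\xi\sim\gamma$, and $\mu,y,\xi$ are independent.

**Step 3: Decoding.** A *model on $q$* is $f_\mu(x)=D(\mu,q(x))\in\{\pm1\}$ for a Borel function $D$. The decoder knows $\mu$, so our lower bounds hold however the values are trained. *Average pooling* is the case where $D$ is the sign of the mean of $C$ fetched scalar values.

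**Step 4: Shifting the Input.** The error at radius $\varepsilon$ is
$$\operatorname{Err}_\varepsilon(f)=\mathbb P\big(f_\mu(x+\Delta)\ne y\text{ for some }|\Delta|\le\varepsilon\big),$$
where the probability includes the draw of $\mu$. Without a bottleneck, the optimal error tends to $\Phi(-(a-\varepsilon)_+)$. For $\varepsilon<a$, the linear probe $\operatorname{sign}\langle\mu,x\rangle$ attains this limit (Bhagoji et al., 2019).

## 3. Theoretical Analysis

We first restrict only the number of joint keys. Given a budget $B=B_m$, put
$$\alpha=\min\Big\{1,\frac{2B}{m\ln m}\Big\}.$$
Let $\operatorname{Err}^*_\varepsilon(B)$ be the infimum of $\operatorname{Err}_\varepsilon(f)$ over all key maps with $|\mathcal K|\le e^B$ and all models on them. The first theorem is proved in Appendices A and B.

**Theorem 3.1.** *Fix $a>0$ and $t\ge0$. Suppose $B/m\to\infty$, and let $\varepsilon=t\sqrt\alpha$. Then*
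$$\lim_{m\to\infty}\operatorname{Err}^*_\varepsilon(B)=\Phi\big(-(a-t)_+\big).$$
*The limit is attained by nearest-key search in a single codebook in $\mathbb R^m$. If $t>2a$, then every model on every key map with $|\mathcal K|\le e^B$ satisfies*
$$\operatorname{Err}_\varepsilon(f)\ge1-\operatorname{Err}_0(f)-o(1),$$
*uniformly in the key map and the model.*

We next count stored key-value pairs. Let $x^-=x-2y\mu$ be the example of the opposite class with the same noise, and define
$$N=\sum_{c=1}^C\mathbb P\big(q_c(x)\ne q_c(x^-)\big),\qquad \Gamma=\min\big\{4d^{1/4},\,2+\sqrt{2\ln K}\big\}.$$
After averaging over $\mu$, the pair $(x,x^-)$ is an isotropic correlated Gaussian pair. Thus $N$ is the expected number of keys changed by random noise of root mean square length $2a$. The second theorem is proved in Appendix C.

**Theorem 3.2.** *Let $m\ge4a^2$, $K\ge2$ and $\varepsilon>0$. Every model on a $(C,K,d)$-bottleneck satisfies*
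$$\operatorname{Err}_\varepsilon(f)\ge1-\operatorname{Err}_0(f)-\frac{16a^2H+8a^4}{m\varepsilon^2},$$
*where*
$$H=\min\Big\{N\ln\frac{eCK}{N},\ \frac{12\,a\,CK\ln\Gamma}{\sqrt m}\Big\}$$
*and the first entry is zero when $N=0$.*

Scalar keys and average pooling match the second entry (proof in Appendix D).

**Theorem 3.3.** *Fix $a>0$, and let $C=m$, $d=1$ and $K=K_m\to\infty$. In each case below there are bottlenecks with average pooling that attain the stated limit.*

1. *If $K\le\sqrt m$ and $0<\varepsilon=o(\sqrt{CK}/m^{3/4})$, then $\operatorname{Err}_\varepsilon(f)\to\Phi(-a)$.*
2. *If $K/\sqrt m\to\infty$ and $\varepsilon\in[0,a)$ is fixed, then $\operatorname{Err}_\varepsilon(f)\to\Phi(\varepsilon-a)$.*

**Implications for the Shift Term:** Taking $t=0$ in Theorem 3.1 shows that any diverging number of bits per dimension suffices for optimal clean accuracy. Yet if $B=o(m\ln m)$, shifts of vanishing size raise the error of every model to at least $1-\operatorname{Err}_0(f)-o(1)$. Shifts of that size change the error of the linear probe by $o(1)$.

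The shifts of Träuble et al. do not see the label. Choosing $\Delta$ as if the label were $\operatorname{sign}\langle\mu,x\rangle$ gives such a shift, and loses at most $\Phi(-a)+o(1)\le\operatorname{Err}_0(f)+o(1)$. For the zero-one loss, the population version of $\mathcal B_g(f)$, averaged over tasks, is then at least $1-3\operatorname{Err}_0(f)-o(1)$. Their hypothesis that no key changes therefore cannot be replaced by smallness of the shift.

**Implications for Key Stability:** Suppose $N\ln(eCK/N)=o(m)$. This holds, for example, if $C=O(m)$, $K$ is bounded, and the random noise changes a vanishing fraction of the keys. Since $\operatorname{Err}_\varepsilon\ge\operatorname{Err}_0$, Theorem 3.2 gives radii $\varepsilon\to0$ at which every decoder has error at least $1/2-o(1)$. In this regime, stability of the keys under random noise implies fragility under targeted shifts.

## 4. Related Work

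Liu et al. (2021) and Träuble et al. (2023) give generalization bounds that favor discrete bottlenecks. On the negative side, Chen et al. (2019) explain why pixel discretization rarely repairs a fragile base model, and Lin et al. (2019) observe that quantized activations amplify perturbations. Recent studies examine attacks on discrete tokenizers (Bhagwatkar et al., 2026) and on compressed inputs (Evans et al., 2026). The closest conceptual precedent is Xie et al. (2019), who attribute the gap between random and adversarial noise to feature compression and dimension reduction. To our knowledge, earlier work does not give a matching rate–robustness law over all task-independent quantizers and all decoders.

Our data model follows Schmidt et al. (2018) and Bhagoji et al. (2019), and the formula of the latter corresponds to the endpoint $\alpha=1$ of Theorem 3.1. Barnes et al. (2020) bound the Fisher information in a quantized Gaussian sample. That constraint saturates at order $m$ bits, whereas Theorem 3.1 describes the range from there to $m\log m$.

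Our tools are classical. We use a Davies–Gaffney estimate (Davies, 1992), derived here by the Maurey–Pisier rotation (Pisier, 1986), and the reverse logarithmic Sobolev inequality (Bakry et al., 2014). Telescoping information along a Gaussian channel is familiar from Guo et al. (2005) and from stochastic localization (El Alaoui and Montanari, 2022). Theorem 3.2 uses the random-circle argument of Kane (2011) and the surface area bounds of Ball (1993) and Nazarov (2003). The main new step is Lemma A.1, which shows that robustness at one radius consumes information at logarithmically many noise scales.

## 5. Constructions

### 5.1. A Simple Example Behind the Bounds

The following calculation is for intuition only. Keep the sign of each coordinate and predict with $\sum_i\mu_i\operatorname{sign}(x_i)$. This score has constant order, and one flipped sign moves it by about $m^{-1/2}$. About $\sqrt m$ coordinates lie within $m^{-1/2}$ of zero. Flipping those that currently support the correct label costs squared length about $\sqrt m\cdot m^{-1}$. A shift of length about $m^{-1/4}$ can therefore change the prediction.

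### 5.2. Keys That Attain the Limit

Replace rounding by a staircase with short ramps. The ramps occupy a fraction $\beta$ of each step and have slope $1/\beta$. Place about $\sqrt m$ keys on each ramp and none between ramps.

A typical input has about $\beta m$ coordinates on ramps, so its joint key can be described with about $\frac\beta2m\ln m$ nats. We prune the atypical joint keys. Only coordinates on ramps affect the score locally, so its gradient has norm about $\beta^{-1}\cdot a\sqrt\beta=a/\sqrt\beta$. Taking $\beta$ slightly below $\alpha$ gives the factor in Theorem 3.1. Appendix B supplies the proof.

### 5.3. Role of the Components

**Placement of Keys.** Fix $\alpha\in(0,1)$. An unpruned bottleneck with $C=m$, $d=1$ and $K=\lfloor m^{\alpha/2}\rfloor$ uses the same budget $B$ as the staircase, to leading order. By Theorem 3.2 it fails once $\varepsilon\gg m^{-(1-\alpha)/4}$. The staircase beats chance at every fixed radius below $a\sqrt\alpha$.

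**Number of Pairs.** For $m\ll CK\le m^{3/2}$, suitable bottlenecks are unaffected by radii much smaller than $\sqrt{CK}/m^{3/4}$. Radii much larger than $\sqrt{CK\ln\Gamma}/m^{3/4}$ force error at least $1/2-o(1)$.

**Key Dimension.** The quantity $\ln\Gamma$ is bounded when $d$ is bounded, and it is always $O(\ln\ln(K+2))$. In the range above, raising the key dimension can therefore improve the best radius by at most a factor $O(\sqrt{\ln\ln(K+2)})$.

## 6. Limitations and Extensions

**Feature Distribution.** The exact formula concerns isotropic Gaussian classes. The lower bounds of Theorem 3.1 also hold after adding an arbitrary independent nuisance vector $\zeta$ to $x$: condition on $\zeta$ and apply them to $q(\cdot+\zeta)$.

**Initialization of Keys.** Independence from the task is essential, since the two keys $\pm\mu$ reproduce the linear probe. Our lower bounds do not cover keys fitted to the target distribution.

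**Shifts and Dimension.** We study worst-case Euclidean shifts and deterministic inference, and we make no claim about forgetting. Theorem 3.1 is asymptotic, and the error terms in its proof decay slowly. It is not a numerical prediction for a particular backbone.

**Remaining Gap.** We do not know whether $\ln\Gamma$ can be removed from Theorem 3.2.

## 7. Conclusion

On two-class Gaussian features, frozen keys can preserve accuracy at rates far too low to preserve robustness. With a fraction $\alpha$ of $\frac12m\log_2m$ bits, the best keys retain a fraction $\sqrt\alpha$ of the linear probe's robust radius in the limit. No encoder, choice of values or decoder improves this trade-off while the keys remain independent of the task.

## A. Proof of Theorem 3.1: Lower Bound

### A.1. Three Gaussian Facts

For $s>0$, let $T_s\chi(z)=\mathbb E\chi(e^{-s}z+\sqrt{1-e^{-2s}}\,G)$, where $G\sim\gamma$.

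**(F1)** *If $X,X'\sim\gamma$ are jointly Gaussian with cross-covariance $e^{-s}I$, and $\psi$ is 1-Lipschitz, then for $r\ge0$,*
$$\mathbb P(\psi(X)-\psi(X')\ge r)\le e^{-r^2/(4s)}.$$

Choose $\theta\in(0,\pi/2)$ with $\cos\theta=e^{-s}$. Then $\theta^2\le2s$, because $\cos\theta\le e^{-\theta^2/2}$. By approximation we may take $\psi$ smooth. With $G$ independent of $X'$, put $X_\varphi=X'\cos\varphi+G\sin\varphi$. The increment has the law of $\int_0^\theta\langle\nabla\psi(X_\varphi),\dot X_\varphi\rangle\,d\varphi$. For each $\varphi$, the vectors $X_\varphi$ and $\dot X_\varphi$ are independent standard Gaussians. Jensen's inequality bounds the moment generating function at $\lambda$ by $e^{\lambda^2\theta^2/2}$, and Chernoff's bound gives the claim.

**(F2)** *If $\gamma(A)>0$ and $\ell=-\ln T_s\mathbf 1_A$, then $|\nabla\ell|^2\le\ell/s$.*

Fix $z$ and let $v=\mathbb E[G\mid e^{-s}z+\sqrt{1-e^{-2s}}\,G\in A]$. Differentiating the Gaussian kernel gives $|\nabla\ell(z)|^2=|v|^2/(e^{2s}-1)$. Conditional Jensen applied to $e^{\langle v,G\rangle}$ gives $e^{|v|^2}\le e^{|v|^2/2+\ell(z)}$. Hence $|v|^2\le2\ell(z)$, and the claim follows.

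**(F3)** *If $\nu=\mathcal N(u,\omega I)$ with $0<\omega\le1$, and $0\le\chi\le1$, then*
$$\Big(\int\chi\,d\nu\Big)^2\le\big(1-(1-\omega)^2\big)^{-m/2}e^{|u|^2}\int\chi\,d\gamma.$$

This follows from Cauchy–Schwarz and the identity $\int(d\nu/d\gamma)^2d\gamma=(\omega(2-\omega))^{-m/2}e^{|u|^2/(2-\omega)}$.

### A.2. Undoing a Random Translation

**Lemma A.1.** *Fix $0<b<r$ and suppose $B\ge m$. Let $q$ have at most $e^B$ cells, and let $A_u$ be a union of cells depending measurably on $u\in\mathbb R^m$. For independent $Z\sim\gamma$ and $U\sim\mathcal N(0,b^2I/m)$,*
$$\mathbb P\big(Z\in A_U,\ \operatorname{dist}(Z+U,A_U)>r\sqrt\alpha\big)\to0,$$
*uniformly in $q$ and $(A_u)$.*

*Proof.* Suppose that for some choices the probability is at least $3\delta>0$ along a subsequence. When $\alpha=1$, the event forces $|U|>r$, which has vanishing probability. We may therefore assume
$$B=\tfrac\alpha2m\ln m,\qquad 2/\ln m\le\alpha<1.$$
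We may also assume that $A_u$ is never empty, since replacing an empty set by $\mathbb R^m$ does not change the event.

Fix constants $b<r_0<r_1<r_2<r_3<r$. Define $\tau$ by $1-e^{-2\tau}=b^2/m$, so that $\tau\sim b^2/(2m)$. Put $\psi=\operatorname{dist}(\cdot,A_U)$ and
$$\mathcal E=\{Z\in A_U,\ \psi(e^{-\tau}Z+U)>r_3\sqrt\alpha\},\qquad S=\{\mathbb P(\mathcal E\mid Z)\ge\delta\}.$$
Since $\tau|Z|=O_{\mathbb P}(m^{-1/2})=o_{\mathbb P}(\sqrt\alpha)$, eventually $\mathbb P(\mathcal E)\ge2\delta$. Hence $\mathbb P(S)\ge\delta$.

Let $J=\lfloor m/\ln^3m\rfloor$, and let $G\sim\gamma$ be independent of $(Z,U)$. For $j\ge1$ define
$$Y_j=e^{-j\tau}Z+\sqrt{1-e^{-2j\tau}}\,G,\qquad Y_j'=e^{-\tau}Y_j+U.$$
Then $(Z,Y'_j)$ and $(Z,Y_{j+1})$ have the same law. Write $Q=q(Z)$ and $p_j(k\mid z)=T_{j\tau}\mathbf 1_{\{q=k\}}(z)$. The conditional law of $Q$ given $(Y_j,U)$ is $p_j(\cdot\mid Y_j)$. Set
$$\ell_j=-\ln p_j(Q\mid Y_j),\qquad \iota_j=\ln\frac{p_j(Q\mid Y_j)}{p_{j+1}(Q\mid Y'_j)},\qquad h_j=\frac{\alpha}{4(j+1)\tau}.$$
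All asymptotic estimates below are uniform over $1\le j<J$. In this range $h_j=\Omega(\ln^2m)$.

**Step 1: The increments $\iota_j$ share one budget.** We have $\ell_j\ge0$ and $\mathbb Ee^{\ell_j}\le|\mathcal K|\le e^B$. In particular $\mathbb E\ell_j\le B$. The event $S$ depends only on $Z$, so the equality of laws above gives $\mathbb E[\iota_j\mid S]=\mathbb E[\ell_{j+1}-\ell_j\mid S]$. Summing and applying Jensen's inequality,
$$\sum_{j=1}^{J-1}\mathbb E[\iota_j\mid S]\le\mathbb E[\ell_J\mid S]\le B+\ln(1/\delta).\tag{1}$$
Conditioning on $(Y_j,U)$ also gives $\mathbb Ee^{-\iota_j}\le1$. Hence the negative part satisfies
$$\mathbb E(\iota_j)_-\le1.\tag{2}$$

**Step 2: On $\mathcal E$, each increment is large.** Condition on $U$, and discard the event $|U|>2b$, which has probability $o(1)$. The function $z\mapsto\psi(e^{-\tau}z+U)$ is 1-Lipschitz. Applying (F1) to $(Z,Y_j)$ gives
$$\mathbb P\big(\mathcal E,\ \psi(Y'_j)<r_2\sqrt\alpha\mid U\big)\le e^{-(r_3-r_2)^2h_j}=o(1).\tag{3}$$

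Next, $\iota_j<r_1^2h_j$ means that $p_j(Q\mid Y_j)<e^{r_1^2h_j}p_{j+1}(Q\mid Y'_j)$. Summing over the cells of $A_U$ that satisfy this inequality yields
$$\mathbb P\big(Z\in A_U,\ \iota_j<r_1^2h_j,\ \psi(Y'_j)\ge r_2\sqrt\alpha\mid Y_j,U\big)\le\chi(Y'_j),$$
where
$$\chi(z)=\min\big\{1,\ e^{r_1^2h_j}T_{(j+1)\tau}\mathbf 1_{A_U}(z)\big\}\,\mathbf 1\{\psi(z)\ge r_2\sqrt\alpha\}.$$
Since $\psi$ vanishes on $A_U$, (F1) with $s=(j+1)\tau$ shows that
$$\int\chi\,d\gamma\le e^{(r_1^2-r_2^2)h_j}=o(1).$$
Given $U$, the law of $Y'_j$ is $\mathcal N(U,(1-b^2/m)I)$. The factor in (F3) is at most $(1-b^4/m^2)^{-m/2}e^{4b^2}=O(1)$, so $\mathbb E[\chi(Y'_j)\mid U]=o(1)$. Together with (3), this proves
$$\mathbb P(\mathcal E,\ \iota_j<r_1^2h_j)=o(1).\tag{4}$$

**Step 3: The increment barely depends on $U$.** Let $\bar\iota_j=\mathbb E[\iota_j\mid Z,G]$. Given $(Z,G)$, only the term $-\ln p_{j+1}(Q\mid e^{-\tau}Y_j+U)$ of $\iota_j$ is random. The Gaussian Poincaré inequality states that $\operatorname{Var}F(U)\le(b^2/m)\,\mathbb E|\nabla F(U)|^2$. Combining it with (F2) and $b^2/m\le2\tau$,
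$$\mathbb E(\iota_j-\bar\iota_j)^2\le2\tau\,\frac{\mathbb E\ell_{j+1}}{(j+1)\tau}\le\frac{2B}{j+1}.$$
The ratio of this bound to $h_j^2$ is
$$\frac{32B(j+1)\tau^2}{\alpha^2}=O\Big(\frac{J\ln m}{\alpha m}\Big)=O\Big(\frac1{\ln m}\Big).$$
Chebyshev's inequality and (4) now give $\mathbb P(\mathcal E,\ \bar\iota_j<r_0^2h_j)=o(1)$.

Given $Z$, the event $\mathcal E$ depends only on $U$, and $\bar\iota_j$ depends only on $G$. They are conditionally independent, so the definition of $S$ gives
$$\delta\,\mathbb P(S,\ \bar\iota_j<r_0^2h_j)\le\mathbb P(\mathcal E,\ \bar\iota_j<r_0^2h_j)=o(1).\tag{5}$$

**Step 4: Summing over scales.** By Jensen's inequality, (2) also holds for $\bar\iota_j$. With (5),
$$\mathbb E[\iota_j\mathbf 1_S]=\mathbb E[\bar\iota_j\mathbf 1_S]\ge r_0^2h_j\big(\mathbb P(S)-o(1)\big)-1.$$
Thus $\mathbb E[\iota_j\mid S]\ge(1-o(1))r_0^2h_j$. Finally,
$$\sum_{j=1}^{J-1}h_j\sim\frac{\alpha\ln J}{4\tau}\sim\frac{\alpha m\ln m}{2b^2}=\frac B{b^2}.$$
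The left side of (1) is therefore at least $(1-o(1))(r_0/b)^2B$. This contradicts (1), because $r_0>b$ and $B\to\infty$. ∎

### A.3. From the Lemma to the Error

Fix $\theta\in(0,2]$ and $r$ with $\theta a<r<t$. Condition on $y$ and put
$$U=\theta y\mu,\qquad A_U=\{z:f_\mu(z)\ne y\},\qquad x^\theta=x-U.$$
Let $W_\mu=\{z\in A_U:\operatorname{dist}(z+U,A_U)>r\sqrt\alpha\}$. Lemma A.1 with $b=\theta a$ gives $\mathbb E\gamma(W_\mu)\to0$.

Given $\mu$, the law of $x^\theta$ is $\mathcal N((1-\theta)y\mu,I)$. Applying (F3) on the event $|\mu|\le2a$ shows that $\mathbb P(x^\theta\in W_\mu)\to0$. If $x^\theta\in A_U\setminus W_\mu$, then $\operatorname{dist}(x,A_U)<\varepsilon$, so an admissible shift causes an error. Hence, uniformly in $q$ and $f$,
$$\operatorname{Err}_\varepsilon(f)\ge\mathbb P\big(f_\mu(x^\theta)\ne y\big)-o(1).\tag{6}$$

For $\theta\le1$, the probability in (6) is at least the Bayes error $\mathbb E\Phi(-(1-\theta)|\mu|)$, which tends to $\Phi(-(1-\theta)a)$. Letting $\theta\uparrow\min\{1,t/a\}$ proves the lower bound for $t>0$. For $t=0$ it is the Bayes bound itself.

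If $t>2a$, take $\theta=2$. Given $\mu$, the pair $(x^-,-y)$ has the law of $(x,y)$, so the probability in (6) equals $1-\operatorname{Err}_0(f)$. ∎

## B. Proof of Theorem 3.1: Construction

We begin with two observations that are also used in Appendix D.

First, a unit-variance Gaussian density is unimodal and bounded by 1, so its sum over a grid of spacing $h$ is at most $1/h+1$. Hence, for any set $V$ covered by intervals of length $l$ repeated with period $h$,
$$\mathbb P(x_i\in V\mid\mu,y)\le l\,(1/h+1).\tag{7}$$

**Lemma B.1.** *Let $v=v_m$ be Borel with $|v(u)-u|\le w+|u|\mathbf 1\{|u|>L\}$, where $w\to0$ and $L\to\infty$. Put $F_\mu(x)=\sum_i\mu_iv(x_i)$. If, for a constant $t'$,*
$$\sup_{|\Delta|\le\varepsilon}|F_\mu(x+\Delta)-F_\mu(x)|\le at'+o_{\mathbb P}(1),$$
*then $\limsup\operatorname{Err}_\varepsilon(\operatorname{sign}F)\le\Phi(t'-a)$.*

*Proof.* Put $\sigma^2=a^2/m$ and $e_i=v(x_i)-x_i$. Since $x_i\sim\mathcal N(0,1+\sigma^2)$, we have $\|e_1\|_{L^4}\to0$. The pairs $(y\mu_i,x_i)$ are i.i.d., and $\mathbb E[y\mu_i\mid x_i]=\sigma^2x_i/(1+\sigma^2)$. By Cauchy–Schwarz, $\sum_iy\mu_ie_i$ has mean at most $a^2\|e_1\|_{L^4}$ in absolute value and variance at most $\sqrt3a^2\|e_1\|_{L^4}^2$. Thus $yF_\mu(x)=y\langle\mu,x\rangle+o_{\mathbb P}(1)$, which converges in law to $\mathcal N(a^2,a^2)$. An error requires $yF_\mu(x)\le at'+o_{\mathbb P}(1)$. ∎

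For $t\ge a$, a constant model attains error $1/2$, so assume $t<a$. Reducing $B$ if necessary, assume $B=\frac\alpha2m\ln m$. Fix $\eta\in(0,1)$ and set
$$\beta=(1-\eta)\alpha,\qquad L=\lfloor B/m\rfloor,\qquad M=\lceil\sqrt m\rceil.$$
Then $L\to\infty$, $L\le\ln m$, and eventually $\beta\ge1/\ln m$.

**Scalar keys.** The *ramps* are the intervals $[j/L,(j+\beta)/L]$ for integers $-L^2\le j<L^2$. Let $\phi$ be continuous with $\phi(0)=0$, slope $1/\beta$ on the ramps, and slope zero elsewhere. Divide each ramp into $M$ equal parts, and take all division points and endpoints as keys.

Let $\kappa(u)$ be the nearest key, with ties going to the smaller one, and put $v=\phi\circ\kappa$. On a ramp, the nearest key belongs to the same ramp. Off the ramps, it is an adjacent endpoint, so $v=\phi$ there. Consequently
$$|v-\phi|\le\frac1{LM},\qquad|v(u)-u|\le\frac2L+|u|\mathbf 1\{|u|>L\}.\tag{8}$$

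**Coordinates that meet a ramp.** Let $I$ be the set of $i$ for which $x_i$ is within $m^{-1/4}$ of a ramp. Given $(\mu,y)$, these events are independent. By (7), each has probability at most
$$(\beta/L+2m^{-1/4})(L+1)=(1+o(1))\beta.$$
The conditional variances of $|I|$ and $\sum_{i\in I}\mu_i^2$ are at most $m$ and $\sum_i\mu_i^4=O_{\mathbb P}(1/m)$, respectively.

For $|\Delta|\le\varepsilon$, let $I_\Delta$ be the set of $i$ for which the segment from $x_i$ to $x_i+\Delta_i$ meets a ramp. Then $|I_\Delta\setminus I|\le\varepsilon^2\sqrt m$. Also $\max_i\mu_i^2=O_{\mathbb P}(\ln m/m)$. Chebyshev's inequality therefore gives, simultaneously for all such $\Delta$,
$$|I_\Delta|\le(1+o_{\mathbb P}(1))\beta m,\qquad\sum_{i\in I_\Delta}\mu_i^2\le(1+o_{\mathbb P}(1))\beta a^2.\tag{9}$$

**Robustness.** By (8), (9) and Cauchy–Schwarz,
$$|F_\mu(x+\Delta)-F_\mu(x)|\le\frac1\beta\sum_{i\in I_\Delta}|\mu_i\Delta_i|+\frac{2\sqrt m\,|\mu|}{LM}\le\frac{at}{\sqrt{1-\eta}}+o_{\mathbb P}(1).$$
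Lemma B.1 bounds the limiting error by $\Phi(t/\sqrt{1-\eta}-a)$.

**Pruning.** Let $\mathcal K\subset\mathbb R^m$ consist of the vectors of scalar keys with at most $(1-\eta/2)\alpha m$ coordinates interior to ramps. Each coordinate is specified by its ramp, its type (left endpoint, right endpoint or interior), and, if interior, one of $M-1\le\sqrt m$ positions. Thus
$$\ln|\mathcal K|\le m\ln(6L^2)+(1-\eta/2)B\le B$$
for large $m$, because $\ln(6L^2)=o(B/m)$.

Let $q$ select the nearest element of $\mathcal K$, with lexicographic tie-breaking, and let $D(\mu,k)=\operatorname{sign}\sum_i\mu_i\phi(k_i)$. By (9), with probability tending to one, the coordinatewise nearest key of every admissible $x+\Delta$ survives pruning. On that event the model agrees with $\operatorname{sign}F_\mu$ throughout the ball of radius $\varepsilon$ around $x$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

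## C. Proof of Theorem 3.2

Put $\sigma=a/\sqrt m\le1/2$. Both $x$ and $x^-$ have law $\mathcal N(0,(1+\sigma^2)I)$, and
$$x^-\mid x\sim\mathcal N(\rho x,s^2I),\qquad\rho=\frac{1-\sigma^2}{1+\sigma^2},\qquad s^2=\frac{4\sigma^2}{1+\sigma^2}.$$
Let $\mathsf H$ denote Shannon entropy in nats.

**Step 1: Entropy bounds distance.** A convex set $P$ at positive distance from $\rho x$ lies in a half-space at the same distance. Hence every nonempty convex $P$ satisfies
$$\mathbb P(x^-\in P\mid x)\le\exp\big(-\operatorname{dist}(\rho x,P)^2/(2s^2)\big).\tag{10}$$
Let $P^-$ be the cell of $q$ containing $x^-$. Taking logarithms in (10) and averaging gives
$$\mathbb E\operatorname{dist}(\rho x,P^-)^2\le2s^2\,\mathsf H(q(x^-)\mid x).$$
Also $\mathbb E|x-\rho x|^2\le4a^4/m$. Therefore
$$\mathbb E\operatorname{dist}(x,P^-)^2\le\frac{16a^2\,\mathsf H(q(x^-)\mid x)+8a^4}{m}.$$
If $\operatorname{dist}(x,P^-)<\varepsilon$ and $f_\mu(x^-)=-y$, an admissible shift causes an error. The second event has probability $1-\operatorname{Err}_0(f)$. By Markov's inequality and subadditivity of entropy, it remains to show that $\sum_c\mathsf H_c\le H$, where $\mathsf H_c=\mathsf H(q_c(x^-)\mid x)$.

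**Step 2: The bound in terms of $N$.** Let $p_c=\mathbb P(q_c(x)\ne q_c(x^-))$. Fano's inequality gives $\mathsf H_c\le p_c\ln(eK/p_c)$. By concavity, $\sum_c\mathsf H_c\le N\ln(eCK/N)$.

**Step 3: Every codebook has $p_c\le K\sigma$.** Let $X_1,X_2$ be independent with law $\mathcal N(0,(1+\sigma^2)I)$, and put $X(\varphi)=X_1\cos\varphi+X_2\sin\varphi$. Let $\theta=\arccos\rho=2\arctan\sigma$. For each $\varphi$, the pair $(X(\varphi),X(\varphi+\theta))$ has the law of $(x,x^-)$.

The key of $X(\varphi)$ minimizes $|\kappa_{c,k}|^2-2\langle\kappa_{c,k},R_cX(\varphi)\rangle$ over $k$. Any two of these functions of $\varphi$ are identical or agree at no more than two points of $[0,2\pi)$. Among identical functions, keep the smallest index.

We use the order-two Davenport–Schinzel bound: the lower envelope of $K$ continuous functions on an interval, any two of which agree at most twice, has at most $2K-1$ pieces (Sharir and Agarwal, 1995). The circle thus splits into at most $2K$ arcs, on each of which the key is constant except at finitely many points. Averaging over a uniform $\varphi$ gives
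$$p_c\le2K\cdot\frac{\theta}{2\pi}\le K\sigma.$$

**Step 4: The bound in terms of $CK$.** We use two published results.

- Every convex set in $\mathbb R^d$ has Gaussian surface area at most $4d^{1/4}$ (Ball, 1993).
- Moving each bounding hyperplane of an intersection of at most $K$ half-spaces outward by $r$ increases its standard Gaussian measure by at most $(2+\sqrt{2\ln K})\,r$ (Nazarov, 2003; Chernozhukov et al., 2017).

A nonempty cell $P_k$ of $q_c$ is an intersection of at most $K$ half-spaces. It is also a cylinder over a convex set in the row space of $R_c$. Integrating the first result over parallel sets, or applying the second directly, gives
$$\gamma\{z:0<\operatorname{dist}(z,P_k)\le r\}\le\Gamma r.\tag{11}$$

Let $\pi_k=\mathbb P(q_c(x^-)=k\mid x)$, let $k_0$ maximize $\pi_k$, and put $r_k=\operatorname{dist}(\rho x,P_k)$. Almost surely exactly one $r_k$ is zero. Omitting the largest term gives the smallest sum, so (10) yields
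$$\sum_{k\ne k_0}\sqrt{\pi_k}\le\sum_{k:r_k>0}e^{-r_k^2/(4s^2)}.$$
The coordinates of $\rho x$ have standard deviation $\omega=\rho\sqrt{1+\sigma^2}$, and $s/\omega=2\sigma/(1-\sigma^2)\le8\sigma/3$. By (11) and integration by parts,
$$\mathbb E\sum_{k\ne k_0}\sqrt{\pi_k}\le\frac{K\Gamma}\omega\int_0^\infty e^{-r^2/(4s^2)}dr\le5K\Gamma\sigma.$$
Since $\pi_{k_0}\ge\pi_{q_c(x)}$, Step 3 gives $\mathbb E\sum_{k\ne k_0}\pi_k\le p_c\le K\sigma$.

The inequality $\ln z\le z-1$ implies both $p\ln(1/p)\le1-p$ and $p\ln(e/p)\le2p\ln\Gamma+2\sqrt p/\Gamma$. Applying the first to $\pi_{k_0}$ and then the second to the other terms,
$$\mathsf H_c\le\mathbb E\sum_{k\ne k_0}\pi_k\ln\frac e{\pi_k}\le K\sigma(2\ln\Gamma+10)\le12K\sigma\ln\Gamma,$$
where we used $\Gamma>e$. Summing over $c$ completes the proof. ∎

## D. Proof of Theorem 3.3

Codebook $i$ reads coordinate $i$ and has $K$ equally spaced keys in $[-L,L]$, with spacing $w=2L/(K-1)$. The value of key $k$ is $\mu_ik$. Let $v$ round to the nearest key, so that average pooling returns $\operatorname{sign}F_\mu$ in the notation of Lemma B.1.

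Let $r_i$ be the distance from $x_i$ to the nearest midpoint between consecutive keys. Rounding is within $w/2$ of clipping to $[-L,L]$, and it is unchanged when $|\Delta_i|<r_i$. Hence, for $|\Delta|\le\varepsilon$,
$$|F_\mu(x+\Delta)-F_\mu(x)|\le|\mu|\varepsilon+w\sum_i|\mu_i|\mathbf 1\{|\Delta_i|\ge r_i\}.\tag{12}$$

**Part 1.** Here $\varepsilon\to0$ and $\varepsilon^2\sqrt m/K\to0$. Let $L\to\infty$ so slowly that $w\to0$ and $\zeta:=\varepsilon^2w\sqrt m\to0$. For any $\lambda>0$,
$$w|\mu_i|\mathbf 1\{|\Delta_i|\ge r_i\}\le\lambda\Delta_i^2+w|\mu_i|\mathbf 1\{\lambda r_i^2\le w|\mu_i|\}.$$
By (7), $\mathbb P(r_i\le r\mid\mu,y)\le4r/w$ once $w\le1$. The expected supremum over $\Delta$ of the last term in (12) is therefore at most
$$\lambda\varepsilon^2+4\sqrt{w/\lambda}\sum_i\mathbb E|\mu_i|^{3/2}\le\lambda\varepsilon^2+4a^{3/2}\sqrt{w\sqrt m/\lambda}.$$
With $\lambda=\sqrt\zeta/\varepsilon^2$, the right side equals $\zeta^{1/2}+4a^{3/2}\zeta^{1/4}\to0$. Lemma B.1 applies with $t'=0$.

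**Part 2.** Let $L\to\infty$ so slowly that $w\sqrt m\to0$. The last term in (12) is at most $w\sqrt m\,|\mu|=o_{\mathbb P}(1)$. Lemma B.1 applies with $t'=\varepsilon$.

In both parts, the optimal error without a bottleneck gives the matching lower bound. ∎
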